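\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\range}{range}

\title{An interior point method at nearly the cost of one\\ classical nested dissection factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feasible linear and convex quadratic programs with bounded variables, given together with a binary tree decomposition of the graph of the augmented matrix, with bag sizes $f_u$. We construct a randomized interior point method that attains additive error $\varepsilon$, in the objective and in the equality constraints, using $\Ot(\sum_u f_u^{\max\{\omega,5/2\}})$ expected operations of exact arithmetic. Here $\omega$ is the exponent of the matrix multiplication algorithm used, and $\Ot$ hides powers of the logarithms of the problem size, the magnitude of the data and $1/\varepsilon$. With classical multiplication, this is the usual bound for a single sparse factorization. With fast multiplication, and a nested dissection of a graph on $\bar n$ vertices by separators of order $\bar n^\alpha$, it is $\Ot(\bar n+\bar n^{5\alpha/2})$. This is nearly linear for $\alpha\le 2/5$, and $\Ot(\bar n^{5/4})$ for planar graphs. The Schur complements are treated as unknowns of the central path equations, and are corrected locally by low-rank updates.
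\end{abstract}

\section{Introduction}

This paper concerns the total cost of solving sparse problems of the form
\begin{equation}\label{QP}
\min_{x\in\mathbb{R}^n}\ c^\top x+\tfrac12x^\top Qx,\qquad \text{s.t.}\quad Ax=b,\quad 0\le x_j\le\Lambda\ \ (j=1,\dots,n),
\end{equation}
where $A\in\mathbb{R}^{m\times n}$, $Q\succeq0$, and $\Lambda\ge2$ also bounds the absolute values of all entries of the data. We assume that \eqref{QP} is feasible, and write $\bar n=m+n$. A regularized Interior Point Method (IPM), such as that of \cite{PG}, solves a sequence of linear systems with matrices
\[
K=\begin{bmatrix}-(Q+\Theta^{-1}+\rho I_n)&A^\top\\ A&\delta I_m\end{bmatrix},
\]
in which $\rho,\delta>0$ and the positive diagonal matrix $\Theta$ changes at every iteration. Gondzio, Pougkakiotis and Pearson \cite{GPP} make each iteration cheaper by factorizing a sparsified matrix and using it as a preconditioner. Their analysis tolerates a small error in most directions and pays separately for a few outlying ones. A new factorization is still needed at each iteration, and the standard worst-case bound on the number of iterations grows like $\sqrt n$. We ask whether the entire optimization can be done for the price of one factorization, using nothing but the sparsity pattern.

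We measure that price as follows. The graph of $K$ has a vertex for each variable and each row of $A$. A \emph{binary tree decomposition} is a rooted tree, with at most two children per node, whose nodes $u$ carry sets of vertices called bags. Each edge of the graph lies in a bag, and the bags containing a given vertex form a non-empty connected subtree. With $f_u\ge1$ bounding the size of bag $u$, we set
\[
\FF_a\coloneqq\sum_u f_u^{\,a}.
\]
A factorization with one dense frontal matrix per bag takes $O(\FF_3)$ operations and $O(\FF_2)$ storage. For nested dissection with separators of order $\bar n^\alpha$, one has $\FF_a=\Ot(\bar n+\bar n^{a\alpha})$; see \cite{George,LRT} and Section \ref{sec:sep}.

There is a long line of work on sharing linear algebra between IPM iterations \cite{Karmarkar,Vaidya,CLS}. For dense linear programs, it has recently reached the cost of a single matrix multiplication \cite{Truly}. For problems of treewidth $\tau$, the bounds $\Ot(n\tau^2)$ and $\Ot(n\tau^{(\omega+1)/2})$ were obtained in \cite{DLY,GS,GSZ}. These charge every variable for the largest bag, and so are far above the cost of nested dissection. Dong, Goranci, Li, Sachdeva and Ye \cite{DGLSY} solve linear programs whose constraint graph has $n^\alpha$ separators in $\Ot(n+n^{1/2+2\alpha})$ operations, which is the best published bound that we know of. It is nearly linear for $\alpha\le1/4$, and $\Ot(n^{3/2})$ for planar problems. They regard it as a natural barrier, since it is the cost of multiplying a vector by the largest Schur complement once per iteration. They pose matching nested dissection, that is $\Ot(n+n^{\alpha\omega})$, as an open problem. Nearly linear time is known for planar minimum-cost flow \cite{Planar}, where the Schur complements are Laplacians and can be sparsified.

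We prove that an \emph{$\varepsilon$-solution} of \eqref{QP}, meaning a point of the box with $\|Ax-b\|_\infty\le\varepsilon$ and objective at most $\varepsilon$ above the optimum, can be found in
\begin{equation}\label{main}
\Ot(\FF_\gamma)\ \text{ expected operations and }\ \Ot(\FF_2)\ \text{ storage},\qquad \gamma\coloneqq\max\{\omega,5/2\}.
\end{equation}
No rank, interior point or nondegeneracy assumption is needed. For $\varepsilon$-solutions with $\Lambda/\varepsilon$ polynomial in $\bar n$, this attains the bound asked for in \cite{DGLSY} when $\alpha\le2/5$. It attains it for every $\alpha$ if matrices are multiplied classically or by Strassen's method. For $\alpha>2/5$ and $\omega<5/2$ a gap remains, but the exponent $\max\{1,5\alpha/2\}$ is below $1/2+2\alpha$ throughout $1/4<\alpha<1$. Our guarantee is weaker than that of \cite{DGLSY} in two respects: the equalities hold only to accuracy $\varepsilon$, and the dependence on $\log(1/\varepsilon)$ is polynomial rather than linear.

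The method never solves a global Newton system. Each node of the tree stores an approximate Schur complement, together with an ellipsoid of errors that its subtree can absorb. The weights of the central path are chosen so that these ellipsoids are large at nodes that are expensive to update. Neighbouring nodes may then disagree, and a node is updated only if the resulting fall in a potential pays for the work. The main estimate is that the linearization of the combined equations, for the iterates, the Schur complements and the ellipsoids, has an inverse of polylogarithmic norm.

Several ingredients are borrowed. Central paths weighted by leverage scores, with a scaling exponent slightly below one, are due to Lee and Sidford \cite{LS}, and a primal-dual form appears in \cite{BLSS}. Steep potentials for tracking the path come from \cite{LS,CLS}. Charging $\sqrt r$ for an update of rank $r$ is as in \cite{Vaidya,CLS}. The new elements are leverage scores defined relative to each separator, the estimate just mentioned, and the replacement of Newton steps by local descent.

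\paragraph{Notation.} We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{(q)}$ for the Schatten $q$-norm. The symmetric and skew-symmetric parts of $X$ are $\sym X$ and $\skw X$. We fix $\omega\in(2,3]$ such that $k\times k$ matrices are multiplied, and hence inverted, in $O(k^\omega)$ operations; one may take $\omega<5/2$ \cite{CW}. An operation is an exact arithmetic operation, a comparison, a square root, or the drawing of a standard Gaussian number. In statements about \eqref{QP}, $\Ot$ hides a fixed power of $\log(\FF_3\Lambda/\varepsilon)$, where $0<\varepsilon<1$.

\paragraph{Structure of the article.} Section \ref{sec:eq} introduces the equations on a tree and analyzes their linearization. Section \ref{sec:alg} describes the method and bounds its cost. Section \ref{sec:app} applies it to linear and convex quadratic programming, and Section \ref{sec:con} concludes.

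\section{Central path equations on a tree}\label{sec:eq}

\subsection{A model problem}

The symbols $b,c,x$ in Sections \ref{sec:eq} and \ref{sec:alg} are unrelated to those in \eqref{QP}. Consider a rooted tree with at most two children per node, whose leaves $i\in\mathcal I$ all have the same depth. Each node $u$ has a dimension $k_u$, which is $0$ at the root, $1$ at the leaves, and positive elsewhere. At an internal node $u$, the letter $v$ ranges over the children. The subscript $\ch$ denotes the stack of their vectors, or the block-diagonal matrix of their matrices.

Each internal node carries a matrix $J=[M\ \ N]$ of full column rank, with $\sum_vk_v$ rows, where $M$ has $k_u$ columns. We omit the index $u$ on such matrices. Given $b,c\in\mathbb{R}^{\mathcal I}$, extended by zero to the other nodes, we consider vectors $s_u,x_u\in\mathbb{R}^{k_u}$ satisfying
\begin{equation}\label{feas}
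s_\ch-b_\ch-Ms_u\in\range N,\qquad J^\top(x_\ch-c_\ch)=\begin{bmatrix}x_u\\0\end{bmatrix}
\end{equation}
at every internal node. Let $\mathcal L\subseteq\mathbb{R}^{\mathcal I}$ consist of the leaf parts of the solutions of the first relation with $b=0$. For such a solution, the second relation gives $(x_\ch-c_\ch)^\top s_\ch=x_u^\top s_u$. Summing over the tree shows that the leaf part of $x$ lies in $c+\mathcal L^\perp$. The model problem is
\begin{equation}\label{model}
\min\ c^\top s,\qquad\text{s.t.}\quad s\in b+\mathcal L,\quad s\ge0.
\end{equation}
Changing bases from the leaves upwards by Cholesky factorizations, we may assume that
\begin{equation}\label{basis}
\min_y\|Ms_u+Ny\|=\|s_u\|\qquad\text{for all } s_u\in\mathbb{R}^{k_u}.
\end{equation}

We smooth the dimensions along the tree, and define
\[
\kappa_u\coloneqq\max_{u'}2^{-\operatorname{dist}(u,u')}\max\{k_{u'},1\},\qquad \beta_u\coloneqq\kappa_u^{\gamma-1},\qquad W\coloneqq\sum_u\beta_u\kappa_u .
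\]
At adjacent nodes the $\kappa_u$ differ by a factor of at most $2$, and the $\beta_u$ by at most $4$. At most $3\cdot2^{j-1}$ nodes lie at distance $j\geq 1$ from a given node, so
\begin{equation}\label{smooth}
\sum_u\kappa_u^a=O\Big(\sum_uk_u^a\Big)\qquad(a\ge2).
\end{equation}

We assume that $b_i\ge1$ for all $i$, and that a number $S\ge W$ bounds both $\|c\|_\infty$ and the entries of every feasible point of \eqref{model}. Let $L$ be an integer exceeding the depth of the tree plus $\log_2(3S)$, and put
\[
p\coloneqq L^2,\qquad\lambda\coloneqq L^{c_0}.
\]
Here $c_0$ is a sufficiently large absolute constant, and $L$ is increased if necessary to exceed a constant depending on $c_0$. The symbol $\OO(\cdot)$ hides a power of $L$ that does \emph{not} depend on $c_0$. Thus $\OO(1/\lambda)$ can be made smaller than any prescribed negative power of $L$. Until Section \ref{sec:app}, $\Ot(\cdot)$ hides a power of $L$ that may depend on $c_0$.

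\subsection{States, residuals and moves}

A \emph{state} consists of a barrier parameter $\mu=\mu_\rt\in[2^{-2L},2^{3L}]$ and the following data at every other node $u$:
\begin{itemize}
\item vectors $s_u,x_u\in\mathbb{R}^{k_u}$, which are positive at the leaves, and a scalar $\mu_u>0$;
\item a $k_u\times k_u$ matrix $H_u$, not necessarily symmetric, with $P_u\coloneqq\sym H_u\succ0$;
\item a symmetric matrix $\Sigma_u\succ0$ and a matrix $V_u$, both $k_u\times k_u$.
\end{itemize}
At an internal node, let
\[
E\coloneqq M-N(N^\top H_\ch N)^{-1}N^\top H_\ch M,\qquad \widehat H\coloneqq E^\top H_\ch E .
\]
Then $N^\top H_\ch E=0$ and $M^\top H_\ch E=\widehat H$, so $\widehat H$ is a Schur complement of $J^\top H_\ch J$. Let $E^v$ be the block row of $E$ belonging to the child $v$. We require the identity
\begin{equation}\label{Vinv}
V_v+V_v^\top=\Sigma_v-E^v\Sigma_u(E^v)^\top-\beta_vP_v^{-1}.
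\end{equation}
Finally, let
\[
\nu_u\coloneqq\tr(P_u\Sigma_u)+\sum_{u'\text{ strictly below }u}\beta_{u'}k_{u'},
\]
so that $\nu_i=H_i\Sigma_i$ at a leaf.

Each node owns the residuals $F$ in the following table, each with two positive definite weights. The columns of $N_\perp$ are a fixed basis of the null space of $N^\top$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Node & Residual $F$ & $\Omega_1$ & $\Omega_2$\\ \midrule
internal $u$ & $F^s=N_\perp^\top(s_\ch-b_\ch-Ms_u)$ & $(N_\perp^\top P_\ch^{-1}N_\perp)^{-1}$ & $1/\mu_u$\\
 & $F^x=J^\top(x_\ch-c_\ch)-[x_u^\top\ \ 0]^\top$ & $(J^\top P_\ch J)^{-1}$ & $1/\mu_u$\\
 & $F^H=H_u-\widehat H$ & $P_u^{-1}$ & $\Sigma_u$\\
 & $V_v$, for each child & $P_v$ & $\Sigma_v^{-1}$\\
 & $\mu_v/\mu_u-1$, for each child & $\nu_v$ & $1$\\ \midrule
leaf $i$ & $x_is_i/(\mu_iH_i\Sigma_i)-1$ & $\nu_i$ & $1$\\
 & $H_i^p(s_i/x_i)^{p-1}-1$ & $\nu_i$ & $1$\\ \bottomrule
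\end{tabular}
\end{center}
The scaled form of a residual owned by $u$ is $R\coloneqq\beta_u^{-1/2}\Omega_1^{1/2}F\Omega_2^{1/2}$. A state is \emph{admissible} if
\begin{equation}\label{adm}
\|R\|\le1/\lambda\ \text{ for every residual},\qquad \tfrac12\le H_is_i/x_i\le2\ \text{ at every leaf}.
\end{equation}

\begin{remark}
If all residuals vanish, then $(x,s)$ is feasible and $x_is_i=\mu\nu_i$, so it lies on a weighted central path. The $H_u$ are the Schur complements of the normal equations with scaling $(x_i/s_i)^{1-1/p}$. The weight $\nu_i$ is a sum, over the nodes $u$ on the path from the root to $i$, of $\beta_u$ times the leverage score of constraint $i$ in $H_u$.
\end{remark}

A \emph{move} changes one variable of one non-root node $u$. It is specified by a matrix $Z$ of the same shape as that variable, and by a step length $\theta$. Its increment is $D\coloneqq\sqrt{\beta_u}\,\Pi_1^{1/2}Z\Pi_2^{1/2}$, where
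\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccccc}
\toprule
Variable & $s_u$ & $x_u$ & $\mu_u$ & $H_u$ & $\Sigma_u$\\ \midrule
$\Pi_1$ & $\mu_uP_u^{-1}$ & $\mu_uP_u$ & $\mu_u^2/\nu_u$ & $P_u$ & $P_u^{-1}$\\
$\Pi_2$ & $1$ & $1$ & $1$ & $\Sigma_u^{-1}$ & $\Sigma_u$\\ \bottomrule
\end{tabular}
\end{center}
We add $\theta D$ to the variable, except that $\Sigma_u$ receives $\theta(D+D^\top)$. To preserve \eqref{Vinv}, for each node $u$ and child $v$ we add to $V_v$
\begin{equation}\label{Vupd}
\begin{cases}
\theta D,&\text{if }\Sigma_v\text{ moves},\\
-\theta E^vD(E^v)^\top,&\text{if }\Sigma_u\text{ moves},\\
-\frac12(E^v_+-E^v)\Sigma_u(E^v_++E^v)^\top-\frac12\beta_v(P_{v,+}^{-1}-P_v^{-1}),&\text{if a block of }H_\ch\text{ moves},
\end{cases}
\end{equation}
where $+$ marks the new values. A move at $u$ affects only the residuals and weights owned by $u$ and by its parent.

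\subsection{Admissible states}

A change of basis $s_u\mapsto Ts_u$ acts by $x_u\mapsto T^{-\top}x_u$, $H_u\mapsto T^{-\top}H_uT^{-1}$, $\Sigma_u\mapsto T\Sigma_uT^\top$ and $V_u\mapsto TV_uT^\top$. It changes $R$ and $Z$ only by orthogonal factors. In the proofs we therefore use \emph{normalized coordinates} at the current state: $P_u=I$ for all $u$, $N^\top N=I$, and the vectors $s_u,x_u$ are divided by $\sqrt\mu$. The leaf residuals are always handled through relative changes, which do not depend on the basis. At an internal node we put $C\coloneqq E\Sigma_u^{1/2}$, with block rows $C^v$.

\begin{lemma}\label{basic}
An admissible state satisfies the following in normalized coordinates.
\begin{enumerate}
\item[(i)] The matrices $\Sigma_v$ and $C^v(C^v)^\top+\beta_vI$ agree, in the semidefinite order, within a factor $1+\OO(1/\lambda)$. In particular, $\Sigma_v\succeq\frac12\beta_vI$.
\item[(ii)] The matrices $H_u-I$ and $[E\ N]^\top[E\ N]-I$ have norm $\OO(1/\lambda)$.
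\item[(iii)] We have $\sum_v\nu_v\le(1+\OO(1/\lambda))\nu_u$, and the $\nu_u$ on any level sum to at most $2W$. Also $\mu_u/\mu=1+\OO(1/\lambda)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $V_v=\sqrt{\beta_u}R\Sigma_v^{1/2}$, we have $\pm(V_v+V_v^\top)\preceq\lambda^{-1}(\beta_uI+\Sigma_v)$. With \eqref{Vinv}, this gives (i).

By (i), $\|F^H\|\le\sqrt2/\lambda$. Taking symmetric and skew-symmetric parts gives
\[
I-E^\top E=\sym F^H,\qquad \skw H_u=E^\top(\skw H_\ch)E+\skw F^H .
\]
The depth is at most $L$, so induction from the leaves yields $\|\skw H_u\|=\OO(1/\lambda)$. Since $N^\top E=-N^\top(\skw H_\ch)E$, (ii) follows.

Taking traces in (i) gives the first claim of (iii), and $\nu_\rt\le W$ gives the second. The last holds because $\nu_v\ge\beta_v/2$, so that $|\mu_v/\mu_u-1|\le\sqrt8/\lambda$.
\end{proof}

An admissible state violates \eqref{feas} by as much as $\sqrt{\beta_u}/\lambda$ in the local norm, which may be far more than an IPM normally tolerates. The ellipsoids defined by the $\Sigma_u$ show that this is harmless.

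\begin{lemma}\label{round}
From an admissible state one can compute, in $\Ot(W)$ operations, vectors $\tilde s\in b+\mathcal L$ and $\tilde x\in c+\mathcal L^\perp$ with $\tilde s_i/s_i$ and $\tilde x_i/x_i$ equal to $1+\OO(1/\lambda)$. The point $\tilde s$ is feasible for \eqref{model}, and within $3\mu W$ of optimal. Moreover, $\frac23\le H_is_i/x_i\le\frac32$, and each $\Sigma_u$ has condition number $2^{O(L)}$ in the basis \eqref{basis}.
\end{lemma}
\begin{proof}
At each internal node, let $e$ and $e'$ be the shortest vectors with $N_\perp^\top e=F^s$ and $J^\top e'=F^x$. By the choice of weights, their norms are $O(\sqrt{\beta_u}/\lambda)$. Starting from empty vectors at the root, define
\[
d_\ch=Ed_u-e,\qquad d'_\ch=E\widehat H^{-1}H_ud'_u-H_\ch^{-1}e'.
\]
Substitution shows that $\tilde s_u=s_u+d_u$ and $\tilde x_u=x_u+H_ud'_u$ satisfy \eqref{feas}. By Lemma \ref{basic}, both
\[
\Sigma_v^{-1/2}E^v\Sigma_u^{1/2}\qquad\text{and}\qquad \Sigma_u^{-1/2}\widehat H^{-1}H_u\Sigma_u^{1/2}=I+\Sigma_u^{-1/2}\widehat H^{-1}F^H\Sigma_u^{1/2}
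\]
have norm at most $1+\OO(1/\lambda)$. Induction from the root gives
\[
\|\Sigma_u^{-1/2}d_u\|+\|\Sigma_u^{-1/2}d'_u\|=\OO(1/\lambda).
\]
At a leaf, \eqref{adm} shows that the normalized $s_i$ and $x_i$ are within constant factors of $\sqrt{\nu_i}=\Sigma_i^{1/2}$. This proves the relative bounds. For every feasible $s'$ we then have $c^\top(\tilde s-s')=\tilde x^\top(\tilde s-s')\le\tilde x^\top\tilde s\le3\mu W$.

Return to the original coordinates. We have $\tilde s_i\le S$, and
\[
\tilde x_i\le\tilde x^\top b=\tilde x^\top\tilde s+c^\top(b-\tilde s)\le2^{O(L)}.
\]
As $x_is_i\ge\mu/4$, it follows that $|\log(s_i/x_i)|=O(L)$. The second leaf residual gives $(H_is_i/x_i)^p=(1+\OO(1/\lambda))s_i/x_i$. Since $p=L^2$, we obtain $H_is_i/x_i=1+O(1/L)$, and also $|\log H_i|=O(L)$.

By Lemma \ref{basic}(ii), $P_u$ agrees within a factor $1+\OO(1/\lambda)$ with the Schur complement of $N^\top P_\ch N$ in $J^\top P_\ch J$. Monotonicity of Schur complements and \eqref{basis} place the eigenvalues of $P_u$ in $[\frac12\min_iH_i,\,2\max_iH_i]$. Those of $P_u\Sigma_u$ lie in $[\frac12,2W]$, which gives the last claim.
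\end{proof}

\subsection{The linearized equations}

A \emph{direction} $\mathbf Z$ is a choice of one matrix $Z$ for each of the five movable variables at each non-root node. A dot denotes the sum of the derivatives, at $\theta=0$, along all of these moves. We set
\[
\|\mathbf Z\|^2\coloneqq\sum\beta_u\|Z\|_F^2,\qquad\|\dot{\mathbf F}\|^2\coloneqq\sum\big\|\Omega_1^{1/2}\dot F\Omega_2^{1/2}\big\|_F^2,
\]
where the sums run over all moves and all residuals, respectively.

\begin{theorem}\label{newton}
At an admissible state, the linear map $\mathbf Z\mapsto\dot{\mathbf F}$ is invertible, and $\|\mathbf Z\|=\OO(\|\dot{\mathbf F}\|)$.
\end{theorem}
\begin{proof}
The map is square. Indeed, the moves of $\Sigma_u$ and $\mu_u$ match the residuals $V_u$ and $\mu_u/\mu_{\mathrm{parent}}-1$. The moves of $H_u$ match $F^H$, or the second leaf residual. The pair $F^s,F^x$ has $k_u+\sum_vk_v$ entries, and together with the first leaf residuals these number $2\sum_uk_u$. Hence it suffices to prove the estimate.

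Use normalized coordinates. Let $D_u$ be the increment of the move of $\Sigma_u$, and define
\[
X_u\coloneqq\tfrac12\dot H_u,\qquad T_u\coloneqq D_u\Sigma_u^{-1/2}+X_u\Sigma_u^{1/2},\qquad t_u\coloneqq\dot\mu_u/\mu_u .
\]
Up to a constant factor, $\|\mathbf Z\|^2$ equals
\begin{equation}\label{equiv}
\sum_u\Big(\|\dot s_u\|^2+\|\dot x_u\|^2+\nu_ut_u^2+\|X_u\Sigma_u^{1/2}\|_F^2+\|T_u\|_F^2\Big).
\end{equation}
Put $g\coloneqq\|\dot{\mathbf F}\|+\|\mathbf Z\|/\lambda$ and $\mathcal E\coloneqq g\|\mathbf Z\|+g^2$. We write $\approx$ for equality up to errors whose squared Frobenius norms sum, over the tree, to $\OO(g^2)$. By the Cauchy--Schwarz inequality, such errors change the quadratic expressions below by $\OO(\mathcal E)$ in total. So do factors $1+\OO(1/\lambda)$.

\smallskip
\textbf{Step 1: barrier parameters.} We have $t_\rt=0$ and $\sqrt{\nu_v}\,t_v\approx\sqrt{\nu_v}\,t_u$. Lemma \ref{basic}(iii), applied level by level, gives $\sum_u\nu_ut_u^2=\OO(g^2)$.

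\smallskip
\textbf{Step 2: vectors.} At each internal node there are $e,e'\approx0$ and $y$ with
\[
\dot s_\ch-e=E\dot s_u+Ny,\qquad N^\top(\dot x_\ch-e')=0,\qquad E^\top(\dot x_\ch-e')=\dot x_u .
\]
Thus $(\dot x_\ch-e')^\top(\dot s_\ch-e)=\dot x_u^\top\dot s_u$. Let $\xi_i=\dot x_i/x_i$ and $\eta_i=\dot s_i/s_i$ at the leaves. Summing over the tree, and using $x_is_i=(1+\OO(1/\lambda))\nu_i$, we obtain
\begin{equation}\label{orth}
\Big|\sum_i\nu_i\xi_i\eta_i\Big|=\OO(\mathcal E).
\end{equation}
By Lemma \ref{basic}(ii), we also have
\begin{equation}\label{up1}
\|\dot s_u\|\le(1+\OO(1/\lambda))\|\dot s_\ch-e\|,\qquad\|\dot x_u\|\le(1+\OO(1/\lambda))\|\dot x_\ch-e'\|.
\end{equation}

\smallskip
\textbf{Step 3: Schur complements.} Differentiation gives
\[
\dot E=-2N(N^\top H_\ch N)^{-1}N^\top X_\ch E,\qquad \dot{\widehat H}=2E^\top X_\ch E+E^\top H_\ch\dot E .
\]
By Lemma \ref{basic}, $\|E^\top H_\ch N\|=\OO(1/\lambda)$ and $\|X_\ch C\|_F^2\le2\sum_v\|X_v\Sigma_v^{1/2}\|_F^2$. Therefore
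\begin{equation}\label{up2}
\dot E\Sigma_u^{1/2}\approx-2NN^\top X_\ch C,\qquad X_u\Sigma_u^{1/2}\approx E^\top X_\ch C .
\end{equation}

\smallskip
\textbf{Step 4: ellipsoids.} By \eqref{Vupd},
\[
\dot V_v=D_v-E^vD_u(E^v)^\top-\dot E^v\Sigma_u(E^v)^\top+\beta_v\sym X_v .
\]
Substituting this and \eqref{Vinv} into $T_v\Sigma_v^{1/2}=D_v+X_v\Sigma_v$ gives the identity
\begin{align*}
T_v\Sigma_v^{1/2}={}&\Big[E(T_u-X_u\Sigma_u^{1/2})+\dot E\Sigma_u^{1/2}+X_\ch C\Big]^v(C^v)^\top+\beta_v\skw X_v\\
&+\dot V_v+X_v(V_v+V_v^\top).
\end{align*}
Here $\dot V_v\Sigma_v^{-1/2}\approx0$. Since $V_v=\sqrt{\beta_u}R\Sigma_v^{1/2}$ and $\Sigma_v\succeq\frac12\beta_vI$, we also have
\[
\|X_v(V_v+V_v^\top)\Sigma_v^{-1/2}\|_F=O(1/\lambda)\,\|X_v\Sigma_v^{1/2}\|_F .
\]
With $U\coloneqq ET_u+(I-EE^\top-2NN^\top)X_\ch C$, it follows from \eqref{up2} that
\[
T_v\approx\big[\,U^v\ \ \sqrt{\beta_v}\skw X_v\,\big]\ \big[\,C^v\ \ \sqrt{\beta_v}I\,\big]^\top\Sigma_v^{-1/2}.
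\]
By Lemma \ref{basic}(i), the product of the last two factors has norm at most $1+\OO(1/\lambda)$, and
\[
\|X_vC^v\|_F^2+\beta_v\|\skw X_v\|_F^2\le(1+\OO(1/\lambda))\|X_v\Sigma_v^{1/2}\|_F^2 .
\]
If $[E\ N]$ had orthonormal columns, then $I-EE^\top-2NN^\top$ would vanish on $\range E$ and be a reflection of its orthogonal complement. By Lemma \ref{basic}(ii), we therefore have
\[
\|U\|_F^2=\|T_u\|_F^2+\|X_\ch C\|_F^2-\|E^\top X_\ch C\|_F^2+\OO(1/\lambda)\big(\|T_u\|_F^2+\|X_\ch C\|_F^2\big).
\]
Combining the last three displays with \eqref{up2} gives
\[
\sum_v\Big(\|T_v\|_F^2-\|X_v\Sigma_v^{1/2}\|_F^2\Big)\le\|T_u\|_F^2-\|X_u\Sigma_u^{1/2}\|_F^2,
\]
up to errors whose absolute values total $\OO(\mathcal E)$. The right-hand side is zero at the root. Hence, on every level of the tree,
\begin{equation}\label{passive}
\sum_{u\text{ in the level}}\|T_u\|_F^2\le\sum_{u\text{ in the level}}\|X_u\Sigma_u^{1/2}\|_F^2+\OO(\mathcal E).
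\end{equation}

\smallskip
\textbf{Step 5: leaves.} At a leaf, $T_i=\frac12\sqrt{\nu_i}\,(\dot H_i/H_i+\dot\Sigma_i/\Sigma_i)$. The two leaf residuals and Step 1 give
\[
T_i\approx\tfrac12\sqrt{\nu_i}\,(\xi_i+\eta_i),\qquad X_i\Sigma_i^{1/2}\approx\tfrac12(1-1/p)\sqrt{\nu_i}\,(\xi_i-\eta_i).
\]
Insert these into \eqref{passive} and use \eqref{orth}. This yields
\[
\big(1-(1-1/p)^2\big)\sum_i\nu_i(\xi_i^2+\eta_i^2)=\OO(\mathcal E).
\]
As $p=L^2$, the leaves contribute $\OO(\mathcal E)$ to \eqref{equiv}. Relations \eqref{up1} and \eqref{up2} carry this bound for $\dot s_u$, $\dot x_u$ and $X_u\Sigma_u^{1/2}$ up to every level, and \eqref{passive} then gives it for $T_u$. Thus $\|\mathbf Z\|^2=\OO(g\|\mathbf Z\|+g^2)$, that is, $\|\mathbf Z\|=\OO(\|\dot{\mathbf F}\|+\|\mathbf Z\|/\lambda)$. For large $c_0$, the last term is absorbed into the left-hand side.
\end{proof}

\begin{remark}
Both \eqref{orth} and \eqref{passive} hold with constant one, which is why the small damping $1-1/p$ suffices. Allowing $H_u$ and $V_u$ to be non-symmetric makes every residual an unconstrained matrix, so that its singular values can be reduced independently. We use this next.
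\end{remark}

\section{Local low-rank updates}\label{sec:alg}

\subsection{A potential function}

For each residual let $B\coloneqq I+\lambda^2R^\top R$. With the inner sums running over the residuals owned by $u$, define
\[
\Psi\coloneqq\sum_u\beta_u\sum\tr B^p,\qquad \phi_u\coloneqq\beta_u\Big(\kappa_u+\sum\tr B^{2p}\Big)^{1/2},\qquad\bar\phi_u\coloneqq\phi_u+\phi_{\mathrm{parent}(u)},
\]
where $\bar\phi_\rt\coloneqq\phi_\rt$. The orders of the matrices $B$ owned by $u$ add up to at most $9\kappa_u$. Each $B$ is similar to $I+\lambda^2\beta_u^{-1}\Omega_2F^\top\Omega_1F$, so no matrix square roots are needed to evaluate these quantities.

The derivative of $\Psi$ along a move is linear in the increment, say $\tr(G^\top D)$. It equals $\tr(\widehat G^\top Z)$, where $\widehat G\coloneqq\sqrt{\beta_u}\,\Pi_1^{1/2}G\Pi_2^{1/2}$. We call a non-root node \emph{settled} if $\|\widehat G\|_F\le\bar\phi_u$ for each of its five movable variables. A state is settled if all non-root nodes are.

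\begin{lemma}\label{settled}
A settled admissible state satisfies $\sum_u\phi_u^2/\beta_u\le100W$ and $\Psi\le30W$.
\end{lemma}
\begin{proof}
Let $\Upsilon^2\coloneqq\sum_u\phi_u^2/\beta_u$. By Theorem \ref{newton}, there is a direction such that
\[
\beta_u^{-1/2}\Omega_1^{1/2}\dot F\Omega_2^{1/2}=-\lambda RB^p
\]
for every residual. As $\lambda\|R\|\le1$, we have $\|\dot{\mathbf F}\|\le\Upsilon$, and so $\|\mathbf Z\|=\OO(\Upsilon)$. The state is settled, so the Cauchy--Schwarz inequality gives $|\dot\Psi|=\OO(\Upsilon^2)$.

We now compute $\dot\Psi$ directly. The variation of the weights of one residual contributes at most
\[
p\beta_u\|B^p\|_F\sum_{j=1,2}\|\Omega_j^{-1/2}\dot\Omega_j\Omega_j^{-1/2}\|_F
\]
in absolute value. By Lemma \ref{basic}(i), the relative variations of $P_u,\Sigma_u,\mu_u,\nu_u$ under a move have Frobenius norm $O(\|Z\|_F)$. The same then holds for the weights. These contributions therefore total $\OO(\Upsilon\|\mathbf Z\|)=\OO(\Upsilon^2)$.

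The variation of $F$ contributes $-2p\lambda\beta_u\tr\big(B^{2p}(I-B^{-1})\big)$. For $a\ge1$ we have $2pa^{2p}(1-1/a)\ge a^{2p}-e^2$, as one sees by separating the cases $a\ge1+1/p$ and $a<1+1/p$. So these contributions total at most $-\lambda(\Upsilon^2-68W)$.

Hence $\lambda(\Upsilon^2-68W)\le\OO(\Upsilon^2)$, which gives $\Upsilon^2\le100W$ for large $c_0$. Finally, $\Psi\le\sum_u3\sqrt{\kappa_u}\,\phi_u\le3\sqrt W\,\Upsilon$.
\end{proof}

\subsection{The gain and cost of one move}

We count a change of $\mu_\rt$ by the factor $1\pm\theta\sqrt{\beta_\rt/W}$ as a move of rank one at the root.

\begin{lemma}\label{taylor}
There is $\theta_0=1/\Ot(1)$, with $\theta_0\le 1$, such that the following holds. Consider a move at $u$ from an admissible state, with $\|Z\|\le1$ and $\operatorname{rank}Z\le r$. For $|\theta|\le\theta_0$, it preserves the positivity requirements and the second condition in \eqref{adm}, and
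\begin{equation}\label{zeroth}
|\Psi(\theta)-\Psi(0)|\le\sqrt r\,\bar\phi_u .
\end{equation}
For $|\theta|\le\theta_0/2$, it satisfies
\begin{equation}\label{second}
|\Psi(\theta)-\Psi(0)-\theta\Psi'(0)|\le2(\theta/\theta_0)^2\sqrt r\,\bar\phi_u .
\end{equation}
\end{lemma}
\begin{proof}
The function $\Psi(\theta)$ is rational, and we allow $\theta$ to be small and complex. Use the normalized coordinates at $\theta=0$. By Lemma \ref{basic}(i), the relative changes of $P_u,\Sigma_u,\mu_u,\nu_u$, and hence of all weights, have spectral norm $O(|\theta|)$. At a leaf, the relative change of any variable is $O(|\theta|\sqrt{\beta_i/\nu_i})$. With Lemma \ref{round}, this proves the first assertion.

We claim that every residual, scaled with the weights at $\theta=0$, changes by $\OO(|\theta|)$ in spectral norm. For the leaf residuals, this follows from the preceding bound. For $F^s$, $F^x$ and $\mu_v/\mu_u-1$, it follows from Lemma \ref{basic}(ii) and (iii). For the first two cases of \eqref{Vupd}, it follows from Lemma \ref{basic}(i) and (ii). For the effect of a move of $H_u$ on the residual $F^H$ of the same node, it is immediate.

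It remains to consider the effect of a move of $H_v$ on its parent, whose matrix $\Sigma$ we write without index. Pad $D$ with zeros to the size of $H_\ch$. Then
\[
E(\theta)=E-\theta N\big(N^\top(H_\ch+\theta D)N\big)^{-1}N^\top DE,\qquad\widehat H(\theta)=E^\top(H_\ch+\theta D)E(\theta).
\]
We have $\|D\|=O(1)$ and $\|DC\|=\sqrt{\beta_v}\,\|Z\Sigma_v^{-1/2}C^v\|=O(\sqrt{\beta_v})$. So both $(E(\theta)-E)\Sigma^{1/2}$ and $(\widehat H(\theta)-\widehat H)\Sigma^{1/2}$ have norm $O(|\theta|\sqrt{\beta_v})$. With Lemma \ref{basic}(i), this proves the claim for $F^H$ and for the third case of \eqref{Vupd}.

The same formulas show that the matrix residuals and their weights change by rank $O(r)$. For all other residuals, $B$ is a scalar. Thus each affected term of $\Psi$ is a multiple of $\tr B(\theta)^p$, where $B(0)=B$, and $B(\theta)-B$ has rank $O(r)$ and norm $\OO(\lambda^2|\theta|)$. For small $\theta_0$ we have $\|B(\theta)\|_{(2p)}\le(1+1/p)\|B\|_{(2p)}$. Telescoping and H\"older's inequality, with $q=2p/(p+1)$, give
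\[
|\tr B(\theta)^p-\tr B^p|\le ep\,\|B\|_{(2p)}^{p-1}\,\|B(\theta)-B\|_{(q)}=\OO(\lambda^2|\theta|)\,\sqrt r\,(\tr B^{2p})^{1/2},
\]
where we used $r^{1/p}=O(1)$. This proves \eqref{zeroth} on a complex disc of radius $\theta_0=1/\Ot(1)$. Cauchy's estimates then give \eqref{second}.
\end{proof}

\begin{lemma}\label{move}
After $\Ot(W)$ operations of preprocessing, and with $\Ot(\sum_u\kappa_u^2)$ storage, the following can be done along any sequence of admissible states linked by moves.
\begin{enumerate}
\item[(i)] Test whether $u$ is settled, in $\Ot(\kappa_u^2)$ operations.
\item[(ii)] If it is not, find and perform a move of some rank $r\le\kappa_u$ that lowers $\Psi$ by at least $\beta_u\sqrt{r\kappa_u}/\Ot(1)$. This takes $\Ot(\kappa_u^2r^{\omega-2})$ operations, plus an overhead with expectation $\Ot(\kappa_u^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Stored matrices.} The terms of $\Psi$, $\phi_u^2$ and $G$ that come from matrix residuals are given by formulas of length $\Ot(1)$. These use sums, products, transposes and inverses of the nearby matrices $H,\Sigma,V,M,N$, all of order $O(\kappa_u)$. The other residuals, and their contributions to $G$, require only scalar operations, matrix--vector products with such formulas (now also involving $N_\perp$), rank-one matrices, and scalar multiples of $P_u$ and $\Sigma_u$.

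We store the values of all these formulas and their subformulas, including their products with $\Pi_1$ on the left and with $\Pi_2$ on the right. Then $\Pi_1G$, $G\Pi_2$, $\bar\phi_u$ and
\[
\|\widehat G\|_F^2=\beta_u\tr\big((\Pi_1G)^\top G\Pi_2\big)
\]
are available in $\Ot(\kappa_u^2)$ operations, which proves (i). Under a move of rank $r$, each subformula changes by rank $\Ot(r)$. The product rule and the Woodbury identity give these changes in factored form, as in \cite{Brand}. Splitting the products into $r\times r$ blocks, the update takes $\Ot(\kappa_u^2r^{\omega-2})$ operations.

\smallskip
\textbf{Choice of the move.} Suppose that $\|\widehat G\|_F>\bar\phi_u$. We use randomized subspace iteration \cite{HMT}. For $r=1,2,4,\dots$, up to the number of columns of $G$, draw a standard Gaussian matrix $\Xi$ with $r$ columns, and compute
\[
\sigma=\frac{\bar\phi_u}{3L\sqrt r},\qquad U=(\Pi_2G^\top\Pi_1G)^p\,\Xi,
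\]
\[
D=-2\sigma\beta_u\Pi_1GU\big(\beta_uU^\top G^\top\Pi_1GU+\sigma^2U^\top\Pi_2^{-1}U\big)^{-1}U^\top .
\]
This takes $\Ot(\kappa_u^2r^{\omega-2})$ operations. Accept the first $r$ for which $U$ has full column rank and $\tr(G^\top D)\le-r\sigma$. If there is none, start again.

Let $Y$ be an orthonormal basis of the range of $\Pi_2^{-1/2}U$, and let $a_1,\dots,a_r$ be the singular values of $\widehat GY$. The increment $D$ corresponds to
\[
Z=-2\sigma\widehat GY(Y^\top\widehat G^\top\widehat GY+\sigma^2I)^{-1}Y^\top .
\]
Its singular values are $2\sigma a_j/(a_j^2+\sigma^2)\le1$, and $\tr(G^\top D)=-\sum_j2\sigma a_j^2/(a_j^2+\sigma^2)$. For an accepted move we take $\theta=\theta_0^2/(12L)$. By \eqref{second}, $\Psi$ falls by at least $\theta\sqrt r\,\bar\phi_u/(6L)$. Since $\bar\phi_u\ge\beta_u\sqrt{\kappa_u}$, this is the claimed gain.

\smallskip
\textbf{Probability of acceptance.} Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\widehat G$. Since $\|\widehat G\|_F^2\le\sum_{r=1,2,4,\dots}r\sigma_r^2$, some power of two $r$ has $\sigma_r\ge\bar\phi_u/\sqrt{rL}\ge3\sigma$. Fix this $r$. By Lemma \ref{round}, $\Pi_2$ has condition number $2^{O(L)}$. An $r\times r$ standard Gaussian matrix has a singular value below $t$ with probability $O(r^{3/2}t)$, as follows from the distances of its columns to the spans of the others. Hence, with probability at least $1-2^{-L}$, every unit vector in the range of $\Pi_2^{-1/2}\Xi$ has a component of length at least $2^{-O(L)}$ in the span of the $r$ leading right singular vectors of $\widehat G$.

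The columns of $Y$ span the image of this range under $(\widehat G^\top\widehat G)^p$. This map damps the components with singular values below $\sigma_r/2$ by at least $4^{-p}$ relative to the leading ones. As $p=L^2$, all $a_j$ are then at least $\sigma_r/3\ge\sigma$, and $r$ is accepted. A failed sweep thus has probability at most $2^{-L}\le1/\kappa_u$, and it costs $\Ot(\kappa_u^3)$.
\end{proof}

\subsection{The method}

To \emph{settle} a state, we keep a list containing all nodes that may be unsettled. We remove a node from the list and test it. If it is unsettled, we perform the move of Lemma \ref{move} and put the node, its parent, its sibling and its children on the list, omitting the root. We stop when the list is empty. The complete method is as follows.
\begin{enumerate}
\item Set $\mu_u=1$, $H_u=I$ and $V_u=0$, and compute the $\Sigma_u$ from \eqref{Vinv}, starting at the root. Set $s_u=x_u=0$ at internal nodes. At the leaves, set $b_i=s_i=x_i=\sqrt{\Sigma_i}$. Use $b$ as a temporary cost vector.
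\item Raise $\mu_\rt$ to $2^{3L}$, by factors $1+\theta_0\sqrt{\beta_\rt/W}$, settling after each change.
\item Replace the temporary cost vector by $c$, and settle.
\item Lower $\mu_\rt$ to $2^{-2L}$, by factors $1-\theta_0\sqrt{\beta_\rt/W}$, settling after each change.
\item Return $b$ and the point $\tilde s$ of Lemma \ref{round}.
\end{enumerate}
In Steps 2 and 4, the last change is shortened to meet the target. Note that the method chooses the offset $b$ itself. Section \ref{sec:app} shows that this is no restriction.

\begin{theorem}\label{core}
Suppose that $S\ge\max\{W,\|c\|_\infty\}$, and that for every $b\in[1,\sqrt W]^{\mathcal I}$ the feasible set of \eqref{model} lies in $[0,S]^{\mathcal I}$. Then the method returns such a $b$ and a feasible point of \eqref{model} within $1/S$ of optimal. It uses $WL^{O(1)}$ expected operations and $L^{O(1)}\sum_u\kappa_u^2$ storage.
\end{theorem}
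\begin{proof}
By \eqref{basis}, all residuals vanish after Step 1, so the state is admissible and settled. Also $\Sigma_i\ge\beta_i\ge1$ and $\sum_i\Sigma_i=\nu_\rt\le W$. Thus $b$ is as stated, and both cost vectors satisfy the standing assumptions.

We show by induction that the state remains admissible, with $\Psi\le60W$. This bound on $\Psi$ implies $(1+\lambda^2\|R\|^2)^p\le60W\le2^p$, which is the first condition in \eqref{adm}. Lemma \ref{taylor} preserves the second. Settling only lowers $\Psi$, and it ends with $\Psi\le30W$ by Lemma \ref{settled}. So we need only consider the two kinds of change that are made to a settled state.

A change of $\mu_\rt$ raises $\Psi$ by at most
\begin{equation}\label{inject}
\phi_\rt\le10\sqrt{\beta_\rt W}\le10W,
\end{equation}
by \eqref{zeroth} and Lemma \ref{settled}. In Step 3, we have $x_is_i\ge\mu/4$ and $s_i\le2S$, so $\mu H_i\ge\mu x_i/(2s_i)\ge\mu^2/(32S^2)$. Only the residuals $F^x$ change, and their scaled forms change by $O(S^2/\mu)=O(2^{-L})$. Each scalar $B$ then changes by a factor of at most $1+1/(2p)$, and $\Psi$ at most doubles. This completes the induction.

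There are $\Ot(\sqrt{W/\beta_\rt})$ changes of $\mu_\rt$. By \eqref{inject}, the total increase of $\Psi$ during the run is $\Ot(W)$. Since $\Psi\ge0$, so is the total decrease. Our choice of $\gamma$ gives
\[
\kappa_u^2r^{\omega-2}\le\kappa_u^{\gamma-1/2}\sqrt r=\beta_u\sqrt{r\kappa_u}\qquad(1\le r\le\kappa_u).
\]
By Lemma \ref{move}, each move and the tests that it triggers therefore cost $\Ot(1)$ times the decrease that it produces. The tests that follow the changes of $\mu_\rt$ cost $\Ot(\kappa_\rt^2\sqrt{W/\beta_\rt})=\Ot(W)$ in total, because $\kappa_\rt^4/\beta_\rt\le\kappa_\rt^\gamma\le W$. Steps 1 and 5, and the testing of all nodes in Step 3, also cost $\Ot(W)$.
\end{proof}

\section{Sparse optimization problems: complexity results}\label{sec:app}

By Appendix \ref{app}, we may assume that the given decomposition has logarithmic depth. This costs a logarithmic factor in $\FF_\gamma$ and $\FF_2$.

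\subsection{Linear programming}

We begin with systems of inequalities that are local to the bags.

\begin{lemma}\label{ineq}
Consider a system of inequalities $a^\top w\le a_0$ with coefficients bounded by $\Lambda$, which includes the bounds $|w_j|\le\Lambda$. Suppose that the variables have a binary tree decomposition of logarithmic depth, and that each inequality is assigned to a bag containing its variables. Let bag $u$ have at most $g_u\geq 1$ variables and inequalities. For $0<\delta<1$, one can either conclude correctly that the system is infeasible, or find a point violating each inequality by at most $\delta$. This takes $\Ot(\sum_ug_u^\gamma)$ expected operations and $\Ot(\sum_ug_u^2)$ storage, where $\Ot$ hides a power of $\log(\Lambda\sum_ug_u/\delta)$.
\end{lemma}
\begin{proof}
Repeat the bounds on $w_j$ in every bag containing $w_j$, and add a new variable $\zeta$ to all bags. Replace each inequality by the linear form $a_0\zeta-a^\top w$. Add the form $\zeta$ to every bag, and the form $-\delta'\zeta$ to the top bag, with $\delta'>0$ to be chosen. These forms will be the leaves, and $\mathcal L$ is the set of their joint values.

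We build the tree of Section \ref{sec:eq} as follows. For a bag $u$, the vector $s_u$ lists the variables shared with the parent bag, and the columns of $N$ correspond to the other variables of the bag. The bag receives at most two children. The first is the top of a balanced binary tree on its own forms, in which the vector of each node lists the values of the forms below it and $J=I$. The second, if there are child bags, has these as its children, and its vector lists the variables that they share with $u$. The matrix $J$ of the bag has full column rank, because of the bounds and the form $\zeta$. The top bag has the vector $\zeta$ and hangs from a new root with $N=1$. We equalize the leaf depths by chains of one-dimensional nodes. By \eqref{smooth}, $W=\Ot(\sum_ug_u^\gamma)$ and $\sum_u\kappa_u^2=\Ot(\sum_ug_u^2)$.

Take $\delta'=\delta/(2\sqrt W)$. For any $b\in[1,\sqrt W]^{\mathcal I}$, feasibility in \eqref{model} implies $-\sqrt W\le\zeta\le\sqrt W/\delta'$ and $|w_j|\le\Lambda\zeta+\sqrt W$. So Theorem \ref{core} applies with some $S\geq 2$ polynomial in $W\Lambda/\delta$. We use it to minimize the slack $s_*=b_*-\delta'\zeta$ of the last form.

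If the system has a solution $w^0$, then $\zeta=b_*/\delta'$ and $w=\zeta w^0$ give a feasible point with $s_*=0$. Hence an output with $s_*>1/2$ proves infeasibility. Otherwise the output has $\zeta\ge1/(2\delta')$, and $w/\zeta$ violates each inequality by at most $\sqrt W/\zeta\le\delta$. Both $\zeta$ and $w$ can be read off the leaves.
\end{proof}

\begin{theorem}\label{LP}
Let \eqref{QP} be feasible with $Q=0$, and let a binary tree decomposition of the graph of $K$ be given. Then an $\varepsilon$-solution can be found within the bounds \eqref{main}.
\end{theorem}
\begin{proof}
Treat a bound $c^\top x\le z$ as one more row, whose vertex belongs to every bag. Assign each non-zero entry of each row to one bag containing both its row and its column. We then split the rows, in the manner of \cite{Vanderbei}. For each row $i$ and each bag $u$ containing it, introduce a variable $w_{i,u}$ and the equation
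\[
w_{i,u}=\sum_{v\text{ child of }u\text{ containing }i}w_{i,v}+\sum_{j:\ A_{ij}\text{ assigned to }u}A_{ij}x_j .
\]
At the highest bag containing $i$, impose $w_{i,u}=b_i$, or $w_{i,u}\le z$ for the objective row. Place $w_{i,u}$ in bag $u$, and also in its parent if the parent contains $i$. Write each equation as two inequalities, and add the valid bounds $|w_{i,u}|\le n\Lambda^2$.

The result has the form required by Lemma \ref{ineq}, with $g_u=O(f_u)$ and a polynomially larger $\Lambda$. If a point violates it by at most $\delta$, then clipping $x$ to the box gives an error of $O(\FF_1\Lambda\delta)$ in each original row. Choose $\delta$ to make this at most $\varepsilon/2$.

Now bisect on $z\in[-n\Lambda^2-1,\,n\Lambda^2]$. Keep a lower end for which the system is infeasible, and an upper end for which a point has been found. Once the ends are within $\varepsilon/2$, that point gives an $\varepsilon$-solution.
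\end{proof}

\subsection{Convex quadratic programming}

\begin{theorem}\label{QPthm}
Let \eqref{QP} be feasible with any $Q\succeq0$, and let a binary tree decomposition of the graph of $K$ be given. Then an $\varepsilon$-solution can be found in $\Ot(\sum_uf_u^{\max\{\omega,5/2\}})$ expected operations, with $\Ot(\sum_uf_u^2)$ storage.
\end{theorem}
\begin{proof}
Replace $Q$ by $Q+\rho I_n$ with $\rho=\varepsilon/(4n\Lambda^2)$. This changes the objective by at most $\varepsilon/8$ on the box. A block Cholesky factorization along the decomposition takes $O(\FF_\omega)$ operations and gives $Q+\rho I_n=\sum_jq_jq_j^\top$. Each $q_j$ is supported in a bag, and at most $f_u$ of them belong to bag $u$. On the box we have $|q_j^\top x|\le\Lambda'\coloneqq2n\Lambda^2$.

We approximate each square by the folding construction of \cite{BN,Yarotsky}. For each $j$, add to the bag of $q_j$ variables $t_0,\dots,t_\ell\in[-1,1]$ with
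\[
t_0=q_j^\top x/\Lambda',\qquad t_l\ge2|t_{l-1}|-1\quad(l=1,\dots,\ell).
\]
These linear constraints imply $t_{l-1}^2\le\frac14(t_l^2+2t_l+1)$, and hence
\[
t_0^2\le\sum_{l=1}^\ell4^{-l}(2t_l+1)+4^{-\ell}t_\ell^2,
\]
with equality when all of them are tight. So the linear sum on the right is always at least $t_0^2-4^{-\ell}$, and it can be made at most $t_0^2$. If the constraints are violated by $\delta$, the lower bound weakens by $O(\delta)$.

Replace $(q_j^\top x)^2$ in the objective by $(\Lambda')^2$ times this sum, taking $\ell=O(\log(n\Lambda/\varepsilon))$ so that the total error is at most $\varepsilon/8$. The objective is now linear. The new constraints are local to the bags, which grow by a factor $O(\ell)$. The proof of Theorem \ref{LP} applies with accuracy $\varepsilon/2$, polynomially larger bounds and a polynomially smaller $\delta$.
\end{proof}

\subsection{Problems with small separators}\label{sec:sep}

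Let $0<\alpha<1$. We call a binary tree decomposition an \emph{$\alpha$-dissection} if, for every $f\ge1$, only $O(\bar n/f^{1/\alpha})$ bags have $f_u\ge f$. Such decompositions arise from nested dissection when every subgraph on $r$ vertices has balanced separators of size $O(r^\alpha)$ for arbitrary vertex weights. One splits regions either by their number of vertices or by their number of boundary vertices, as in \cite{Frederickson}. At each dyadic scale $r$, this gives $O(\bar n/r)$ bags of size $O(r^\alpha)$. For planar graphs, the separator algorithm of \cite{LT} yields a $\frac12$-dissection in $\Ot(\bar n)$ operations.

\begin{corollary}\label{sepcor}
Let \eqref{QP} be feasible, and let an $\alpha$-dissection of the graph of $K$ be given. Then an $\varepsilon$-solution can be found in $\Ot(\bar n+\bar n^{\alpha\gamma})$ expected operations. This is $\Ot(\bar n+\bar n^{3\alpha})$ with classical matrix multiplication, and $\Ot(\bar n+\bar n^{5\alpha/2})$ with $\omega\le5/2$. In the latter case it is $\Ot(\bar n)$ for $\alpha\le2/5$, and $\Ot(\bar n^{5/4})$ if the graph is planar.
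\end{corollary}
\begin{proof}
The largest bag has size $O(\bar n^\alpha)$. The bags with $f\le f_u<2f$ contribute $O(\bar nf^{\gamma-1/\alpha})$ to $\FF_\gamma$. Sum over powers of two $f$, and apply Theorem \ref{QPthm}.
\end{proof}

\begin{remark}
A dense row or column of $A$, of the kind treated in \cite{GPP}, is a single vertex of the graph of $K$. If $d$ such vertices are added to every bag, the bound of Corollary \ref{sepcor} becomes $\Ot(\bar n(d+1)^\gamma+\bar n^{\alpha\gamma})$. With $\omega\le5/2$, a planar problem can thus have $\bar n^{1/10}$ arbitrary extra rows and columns at no extra asymptotic cost.
\end{remark}

\begin{remark}
For minimum-cost flow with $d$ commodities on a planar graph with $n$ vertices, subdivide every edge, take a $\frac12$-dissection, and replace each vertex by its $O(d)$ rows and variables. With $\omega\le5/2$, Theorem \ref{LP} gives an $\varepsilon$-solution in $\Ot(d^{5/2}n^{5/4})$ expected operations. The bound in \cite{DGLSY} is $\Ot(d^{5/2}n^{3/2})$.
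\end{remark}

\section{Conclusions}\label{sec:con}

We have shown that a feasible convex quadratic program with bounded variables, given with a binary tree decomposition, can be solved to additive accuracy $\varepsilon$ within the classical bounds for the work and storage of one frontal factorization, up to polylogarithmic factors. With fast matrix multiplication, the work is $\Ot(\sum_uf_u^{5/2})$.

The results concern exact arithmetic, the hidden powers of the logarithm are large, and we have not implemented the method. The main question left open is whether $5/2$ can be replaced by $\omega$ when $\omega<5/2$. In our analysis, this exponent comes from the need for about $\sqrt{k}$ products of a vector with a dense matrix of order $k$.

\appendix
\section{Balancing a tree decomposition}\label{app}

We follow \cite{Bodlaender}, keeping track of all bag sizes. The given tree has maximum degree three; let it have $\tau$ nodes. We cut it recursively into connected pieces, down to single nodes. A piece with at most three boundary edges is cut at an edge that leaves at most three quarters of its nodes on either side. A piece with four boundary edges is cut at an edge that leaves two of them on either side. Both kinds of edge exist by the degree bound. No piece has more than four boundary edges, and the recursion tree has depth $O(\log\tau)$.

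A single-node piece keeps its bag. Any other piece receives the vertices that lie in both end bags of its cut edge, or of one of its boundary edges. Fix a vertex, and consider the smallest piece containing all of its old bags. The vertex belongs exactly to the new bag of this piece and to those of its descendants that contain one of the old bags. So we obtain a binary tree decomposition. At each depth, an edge of the old tree contributes to at most two new bags, and each new bag receives at most five contributions. Hence $\FF_a$ grows by a factor $O(\log\tau)$ for $1\le a\le3$.

\end{document}
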